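# Sharp Convergence Rates for Kantorovich Regression with Mixed Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantorovich regression, proposed by Kim and Zhu (2026), relates a random distribution to distributional and Euclidean predictors through Kantorovich potentials based at Wasserstein barycenters. For both the uniform error of the Sobolev loss and the excess risk, they proved the rate $n^{-1/2}$ in dimension one and $n^{-1/8}$ in higher dimensions. Under their conditions, we prove in every dimension that the loss converges uniformly at the optimal rate $n^{-1/2}$, and that their estimator has excess risk $O(n^{-3/4})$. Integrating the loss against the uniform distribution, in place of the empirical barycenter, lowers the excess risk to $O(n^{-4/5})$. With at least two distributional predictors, both exponents are exact: $n^{-3/4}$ is the worst-case rate of the original estimator, and $n^{-4/5}$ is the minimax rate.

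## 1. Introduction

Many data sets record an entire probability distribution for each unit, such as the prices in a housing market or the temperatures at a weather station. Optimal transport supplies a mean for such data, the Wasserstein barycenter [Agueh and Carlier, 2011]. It also describes each observation by a displacement field based at that mean [Panaretos and Zemel, 2020].

The Kantorovich regression model of Kim and Zhu (2026) is built from these fields. A distributional predictor enters through a link function applied to its potential, and a Euclidean predictor multiplies an unknown potential. The parameters are fitted by minimizing a Sobolev loss in which all barycenters and potentials are estimated. In dimension $d>1$, Kim and Zhu combine an $n^{-1/4}$ bound for the empirical barycenter with a square-root stability bound for transport maps. This gives the rate $n^{-1/8}$ for the loss, and the excess risk inherits that rate. We know of no sharper bounds, and no lower bounds, for this model.

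In this paper, we determine the best rates that hold under their conditions. Table 1 summarizes the results. The exponents do not depend on $d$, and the upper bounds need no identifiability or eigenvalue condition on the predictors.

| | Kim and Zhu, $d=1$ | Kim and Zhu, $d>1$ | This paper, all $d$ | Matching lower bound |
|---|---|---|---|---|
| Uniform error of the loss | $n^{-1/2}$ | $n^{-1/8}$ | $n^{-1/2}$ | yes |
| Excess risk, barycenter weight | $n^{-1/2}$ | $n^{-1/8}$ | $n^{-3/4}$ | for this estimator, $p\ge2$ |
| Excess risk, uniform weight | – | – | $n^{-4/5}$ | for all estimators, $p\ge2$ |

*Table 1: Convergence rates, where $p$ is the number of distributional predictors.*

Two observations drive the analysis. First, the estimated displacement fields are root-$n$ accurate on the whole domain, although they need not be smooth. Second, the regression error is the gradient of a function with bounded Hessian. Under the uniform weight, integration by parts moves a derivative from the link function to the error. The barycenter may have an oscillating density, which obstructs this step, and we show that the resulting loss of accuracy is real.

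Le Gouic et al. (2023) obtained root-$n$ rates for barycenters under a condition that reads $\gamma_-+\gamma_+<1$ in the notation below. We do not assume it. Our treatment of barycenters starts from the duality argument behind the variance inequality of Chewi et al. (2020). Similar strong-convexity arguments appear in Hütter and Rigollet (2021), Manole et al. (2024) and Li et al. (2026). For a different model, in which one transport map acts on the predictor, Ghodrati and Panaretos (2022) found the squared minimax rate $n^{-2/3}$ when $d=1$, and Ghodrati and Panaretos (2023) obtained dimension-dependent rates when $d>1$. Other borrowed ideas are credited where they are used.

## 2. Preliminary

Let $\Omega\subset\mathbb R^d$ be compact and convex with non-empty interior. Let $D$ be its diameter and $\rho$ the uniform distribution on it. We identify absolutely continuous measures with their densities and write $W_2$ for the quadratic Wasserstein distance.

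A function on $\Omega$ is $c$-concave if it has the form $\phi(x)=\inf_{y\in\Omega}\{\|x-y\|^2/2-\psi(y)\}$. Such a function is $D$-Lipschitz, $\|x\|^2/2-\phi$ is convex, and $T_\phi=\mathrm{id}-\nabla\phi$ takes values in $\Omega$. For absolutely continuous $\mu$ and $\nu$, the Kantorovich potential $\phi_{\mu\to\nu}$ is a $c$-concave function on $\Omega$ such that $T_{\phi_{\mu\to\nu}}$ is the optimal map from $\mu$ to $\nu$. We normalize it by $\int\phi_{\mu\to\nu}\,d\mu=0$, so that $|\phi_{\mu\to\nu}|\le D^2$. It is unique when $\nu$ has a positive density on $\Omega$. The class $\mathbb K(\gamma_-,\gamma_+)$ consists of the $\phi\in\mathcal C^2(\Omega)$ with $\|\nabla\phi\|\le D$ and $-\gamma_-\mathrm{Id}\preceq\nabla^2\phi\preceq\gamma_+\mathrm{Id}$.

The barycenter $\bar\mu$ of an absolutely continuous random distribution $\mu$ is the unique minimizer of $\mathrm E\,W_2^2(\cdot,\mu)$. We use the following known results.

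**(P1)** [Agueh and Carlier, 2011; Panaretos and Zemel, 2020, Chapters 3–4] Empirical barycenters are absolutely continuous and converge weakly to $\bar\mu$ almost surely. If $\bar\mu$ is absolutely continuous, then $\mathrm E\nabla\phi_{\bar\mu\to\mu}=0$ $\bar\mu$-a.e. Conversely, if $\mu=(T_\phi)_\#\omega$ with $\omega$ fixed and absolutely continuous, $\phi$ $c$-concave and $\mathrm E\phi$ constant on $\Omega$, then $\bar\mu=\omega$. When $d=1$, barycenters are obtained by averaging quantile functions.

**(P2)** [Agueh and Carlier, 2011, Section 7] For $r>1$, the functional $\int\mu^r dx$ is convex along weighted barycenters. Letting $r\to\infty$, a barycenter of finitely many densities bounded by $M$ is bounded by $M$. Displacement interpolation is the case of two densities.

**(P3)** [Tropp, 2012, Theorem 1.1] Let $A_i$ be independent random $k\times k$ matrices with $0\preceq A_i\preceq t\,\mathrm{Id}$ and $\sum_i\mathrm EA_i=\mathrm{Id}$. Then $\frac12\mathrm{Id}\preceq\sum_iA_i\preceq2\,\mathrm{Id}$ with probability at least $1-2ke^{-1/(8t)}$.

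## 3. Kantorovich Regression

### 3.1. Model with mixed predictors

We observe i.i.d. triples $(\nu_i,\boldsymbol\mu_i,\boldsymbol X_i)$, $1\le i\le n$. The response $\nu_i$ and the entries of $\boldsymbol\mu_i=(\mu_i^1,\dots,\mu_i^p)$ are absolutely continuous distributions on $\Omega$, and $\boldsymbol X_i\in\mathbb R^q$. Put $\mu_i^0=\nu_i$. Let $\bar\mu^j$ and $\bar\mu_n^j$ be the population and empirical barycenters, written $\bar\nu$ and $\bar\nu_n$ when $j=0$. Set
$$
\phi_i^j=\phi_{\bar\mu^j\to\mu_i^j},\qquad \widehat\phi_i^j=\phi_{\bar\mu_n^j\to\mu_i^j},\qquad Z_i^k=X_i^k-\mathrm EX_i^k .
$$

Fix $I=[-b,b]$ with $b\ge D^2$. The parameter space $\Theta$ is any set of $\theta=(\boldsymbol f,\boldsymbol\psi)\in\mathcal C^2(I)^p\times\mathcal C^2(\Omega)^q$ whose first and second derivatives are bounded by a constant $\kappa$. Define
$$
h_{\theta,i}=\sum_{j=1}^p\big\{f_j\circ\phi_i^j-\mathrm E[f_j\circ\phi_i^j]\big\}+\sum_{k=1}^qZ_i^k\psi_k .
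$$
The model states that, for some $\check\theta\in\Theta$,
$$
\mathrm E[\nabla\phi_i^0(x)\mid\boldsymbol\mu_i,\boldsymbol X_i]=\nabla h_{\check\theta,i}(x),\qquad x\in\Omega. \tag{1}
$$

Kim and Zhu take each link either from
$$
\mathbb F_+(\kappa_1,\kappa_2)=\{f\in\mathcal C^2(I):0\le f'\le\kappa_1,\ -\kappa_2\le f''\le0\}
$$
or from its negative. In the second case the link acts as $-f\circ(-\phi)$. This is composition with $t\mapsto-f(-t)$, whose derivatives have the same absolute bounds. Their parameter space $\bigcup_{\boldsymbol\delta}\Theta_{\boldsymbol\delta}$ is therefore a special case of $\Theta$.

### 3.2. Two Sobolev estimators

Let $\widehat h_{\theta,i}$ be $h_{\theta,i}$ with $\widehat\phi_i^j$ in place of $\phi_i^j$ and sample averages in place of expectations. For a weight $\omega$, define
$$
\widehat L_\omega(\theta)=\frac1n\sum_{i=1}^n\|\nabla\widehat\phi_i^0-\nabla\widehat h_{\theta,i}\|_{L^2(\omega)}^2,\qquad
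L(\theta)=\mathrm E\|\nabla\phi_1^0-\nabla h_{\theta,1}\|_{L^2(\bar\nu)}^2 .
$$
The estimator $\widehat\theta_n$ of Kim and Zhu minimizes $\widehat L=\widehat L_{\bar\nu_n}$ over $\Theta$. We also consider the estimator $\widetilde\theta_n$ that minimizes $\widehat L_\rho$ over $\Theta$. It has the same constraints, a convex quadratic objective and no additional tuning parameter. Since $\Theta$ need not be closed, a minimizer means any measurable choice within $1/n$ of the infimum.

Both estimators are evaluated by the excess risk $d_h^2(\cdot,\check\theta)$, where
$$
d_h^2(\theta,\theta')=\mathrm E\|\nabla h_{\theta,1}-\nabla h_{\theta',1}\|_{L^2(\bar\nu)}^2
$$
for fixed $\theta,\theta'$. Under (1), $d_h^2(\theta,\check\theta)=L(\theta)-L(\check\theta)$.

## 4. Asymptotic Theory

We assume the following for $0\le j\le p$ and $1\le k\le q$.

- **(A1)** $\mu_i^j\ge C_1>0$ on $\Omega$ almost surely, and $\|\bar\mu^j\|_\infty\le M$.
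- **(A2)** $|Z_i^k|\le l$ almost surely.
- **(A3)** $\phi_i^j\in\mathbb K(\gamma_-,\gamma_+)$ almost surely, with $\gamma_+<1$ if $d>1$.

With potentials understood on all of $\Omega$ as in Section 2, these follow from the conditions of Theorem 4.1 of Kim and Zhu (2026). They assume $\|\bar\mu_n^j\|_\infty=O_p(1)$, which implies $\|\bar\mu^j\|_\infty<\infty$ by weak convergence. We make no assumption on the empirical barycenters.

Throughout, $c$ and $C$ are positive constants that depend only on $\Omega,p,q,b,\kappa$ and the constants in the hypotheses. The first result does not require the model to be correct.

**Theorem 4.1.** *Under (A1)–(A3), for every $d\ge1$,*
$$
\mathrm E\sup_{\theta\in\Theta}|\widehat L(\theta)-L(\theta)|\le Cn^{-1/2}.
$$
*The rate is optimal: if $W_2(\bar\nu,\nu_1)$ is not almost surely constant, then $\sqrt n\{\widehat L(0)-L(0)\}$ has a non-degenerate normal limit.*

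Uniform convergence of the loss therefore cannot give an excess risk below $n^{-1/2}$. A localized analysis does. Let $\mathcal P$ be the set of laws satisfying (1) and (A1)–(A3) with given constants.

**Theorem 4.2.** *For every $d\ge1$,*
$$
\sup_{P\in\mathcal P}\mathrm E\,d_h^2(\widehat\theta_n,\check\theta)\le Cn^{-3/4},\qquad
\sup_{P\in\mathcal P}\mathrm E\,d_h^2(\widetilde\theta_n,\check\theta)\le Cn^{-4/5}.
$$
*If $p=0$, both bounds improve to $C/n$.*

The next theorem shows that neither exponent can be raised in general.

**Theorem 4.3.** *Let $\Omega=[0,1]^d$ with $d\ge1$, and let $p\ge2$, $C_1<1<M$ and $\gamma_\pm>0$. Suppose that, for some $\kappa_1,\kappa_2>0$, the set $\Theta$ contains $(f_1,f_2,0,\dots,0)$ for all $f_1,f_2\in\mathbb F_+(\kappa_1,\kappa_2)$. Then the following hold for all large $n$.*

*(i) Every estimator $\theta_n$ satisfies $\sup_{P\in\mathcal P}\mathrm E\,d_h^2(\theta_n,\check\theta)\ge cn^{-4/5}$.*

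*(ii) There is $P_n\in\mathcal P$ under which every choice of $\widehat\theta_n$ satisfies $d_h^2(\widehat\theta_n,\check\theta)\ge cn^{-3/4}$ with probability at least $1/2$.*

Thus $\widetilde\theta_n$ is minimax rate optimal, and the worst-case risk of $\widehat\theta_n$ is larger by a factor of exact order $n^{1/20}$. The constants $\kappa_1,\kappa_2$ may be arbitrarily small, so the theorem covers the parameter spaces on which Kim and Zhu show the model to be intrinsic.

**Remark 4.4.** Theorem 4.3 concerns the worst case. Its laws depend on $n$ and have two nearly equal predictors, and faster rates may hold at a fixed law. For $p=1$, Theorems 4.1 and 4.2 apply, but we do not know whether the exponents in Theorem 4.2 are attained.

The three theorems are proved in Appendices A, B and C.

## Appendix A. Estimated Potentials and Proof of Theorem 4.1

### A.1. Barycenters and potentials

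Let $\Delta_0=\max_j\sup_{x\in\Omega}\|n^{-1}\sum_i\nabla\phi_i^j(x)\|$. Let $R$ be the optimal map from $\bar\nu$ to $\bar\nu_n$, and put $R_t=(1-t)\,\mathrm{id}+tR$.

**Lemma A.1.** *Under (A1)–(A3), the following hold for $0\le j\le p$.*

*(a) $c\le\bar\mu^j\le C$ a.e. on $\Omega$, and $\mathrm E\Delta_0^2\le C/n$.*

*(b) $W_2(\bar\mu_n^j,\bar\mu^j)\le C\Delta_0$, and $0\le n^{-1}\sum_i\{W_2^2(\bar\mu^j,\mu_i^j)-W_2^2(\bar\mu_n^j,\mu_i^j)\}\le C\Delta_0^2$.*

*(c) For $\omega\in\{\rho,\bar\nu,\bar\nu_n\}$,*
$$
\frac1n\sum_i\int\big(|\widehat\phi_i^j-\phi_i^j|^2+\|\nabla\widehat\phi_i^j-\nabla\phi_i^j\|^2\big)\,d\omega\le C\Delta_0^2 .
$$

*(d) There is a random set $G\subset\Omega$ with $\mathrm E\,\bar\nu(\Omega\setminus G)\le C/n$ such that $(R_t)_\#(\bar\nu|_G)\le C\rho$ for all $t\in[0,1]$.*

*Proof.* We drop the index $j$ and write $T_i=T_{\phi_i}$, $\widehat T_i=T_{\widehat\phi_i}$ and $\bar T=n^{-1}\sum_iT_i$. Put $\alpha=1-\gamma_+$ if $d>1$, and $\alpha=0$ if $d=1$.

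*Part (a).* If $d>1$, then $T_i:\Omega\to\Omega$ is continuous and injective, and it maps the support of $\bar\mu$ onto $\Omega$. Hence that support is $\Omega$, and $T_i$ is a bi-Lipschitz bijection. The identity $\bar\mu=(\mu_i\circ T_i)\det\nabla T_i$ gives $\bar\mu\ge C_1\alpha^d$ and $\mu_i\le M\alpha^{-d}$.

If $d=1$, the quantile functions of the $\mu_i$ are $C_1^{-1}$-Lipschitz increasing bijections onto $\Omega$, and so are their averages. Hence $\bar\mu,\bar\mu_n\ge C_1$, and $T_i$ is an increasing homeomorphism of $\Omega$.

In both cases, (P1) and continuity give $\mathrm E\nabla\phi_i=0$ on $\Omega$, and so $\mathrm E\nabla^2\phi_i=0$. Morrey's inequality, followed by Hoeffding's inequality at each point, yields
$$
\mathrm E\|\bar T-\mathrm{id}\|_\infty^{2d}\le C\,\mathrm E\|\bar T-\mathrm{id}\|_{W^{1,2d}(\Omega)}^{2d}\le Cn^{-d}.
$$

*Part (b).* Let $S_i=T_i^{-1}$, let $\widehat S_i$ be the optimal map from $\mu_i$ to $\bar\mu_n$, and put $e_i=\|\widehat S_i-S_i\|$. Set $\bar e^2=n^{-1}\sum_i\int e_i^2\,d\mu_i$. Each $(S_i,\widehat S_i)_\#\mu_i$ couples $\bar\mu$ and $\bar\mu_n$, so $W_2(\bar\mu,\bar\mu_n)\le\bar e$.

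The function $x\mapsto\|x-y\|^2/2-\phi_i(x)$ is $\alpha$-strongly convex, and its gradient vanishes at $S_i(y)$. Compare its values at $\widehat S_i(y)$ and $S_i(y)$, integrate against $\mu_i$, and average over $i$. This gives
$$
\frac\alpha2\bar e^2+\frac1{2n}\sum_i\{W_2^2(\bar\mu,\mu_i)-W_2^2(\bar\mu_n,\mu_i)\}
\le\int\frac1n\sum_i\phi_i\,d(\bar\mu-\bar\mu_n)\le\Delta_0W_2(\bar\mu,\bar\mu_n).
$$
The second term on the left is non-negative by the definition of $\bar\mu_n$. For $d>1$ we obtain $\bar e\le2\Delta_0/\alpha$. For $d=1$ we have $\bar\mu_n=\bar T_\#\bar\mu$, so $W_2(\bar\mu,\bar\mu_n)\le\Delta_0$. Both claims follow.

*Part (d).* If $d>1$, take $G=\Omega$ and apply (P2), first to $\bar\nu_n$ and then to the displacement interpolants. If $d=1$, then $R=\bar T$ for $j=0$, and we take $G=\{R'\ge1/2\}$. Since $\mathrm ER'(x)=1$, Chebyshev's inequality gives $\Pr(x\notin G)\le C/n$. The map $R_t$ is injective with $R_t'\ge1/2$ on $G$, which gives the density bound.

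*Part (c).* By the normalization of the potentials and (b),
$$
\Big|\int(\widehat\phi_i-\phi_i)\,d\bar\mu\Big|=\Big|\int\widehat\phi_i\,d(\bar\mu-\bar\mu_n)\Big|\le C\Delta_0. \tag{2}
$$
If $d=1$, then $\widehat T_i=T_i\circ\bar T^{-1}$. Hence $\|\widehat T_i-T_i\|_\infty\le C\Delta_0$, and (2) completes the proof.

Let $d>1$. All three weights are at most $C\rho$. By (2) and the Poincaré inequality, it suffices to bound $\widehat T_i-T_i$ in $L^2(\rho)$. We use monotonicity to spread an error at one point over a ball, in the spirit of Bouchitté et al. (2007).

Fix an interior point $x$ at which $\widehat\phi_i$ is differentiable. Put $y_0=T_i(x)$, $y_1=\widehat T_i(x)$, $y_*=(y_0+y_1)/2$ and $r=\|y_1-y_0\|$, and suppose $r>0$. By (A3), $S_i$ is Lipschitz and strongly monotone, so
$$
\langle S_i(y_*)-x,\,y_1-y_*\rangle=\langle S_i(y_*)-S_i(y_0),\,y_*-y_0\rangle\ge cr^2 .
$$
By the Lipschitz property, there is a constant $c_1\in(0,1/2)$ such that $\langle S_i(y)-x,y_1-y\rangle\ge cr^2/2$ for all $y\in\Omega$ with $\|y-y_*\|\le c_1r$.

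For almost every $y$, the point $y$ is a subgradient of the convex function $\|\cdot\|^2/2-\widehat\phi_i$ at $\widehat S_i(y)$. Hence $\langle x-\widehat S_i(y),y_1-y\rangle\ge0$. Adding the two inequalities and using $\|y_1-y\|\le r$, we get $e_i(y)\ge cr/2$ for almost every $y\in\Omega$ within $c_1r$ of $y_*$.

By convexity of $\Omega$, this set has volume at least $(c_1r/D)^d|\Omega|$. It lies within distance $r$ of $y_0$. Therefore
$$
\|\widehat T_i(x)-T_i(x)\|\le C\,\mathcal M(e_i\mathbf 1_\Omega)(T_i(x)),
$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. This operator is bounded on $L^2(\mathbb R^d)$. Since $\det\nabla T_i\ge\alpha^d$ and $\mu_i\ge C_1$, we conclude that
$$
\frac1n\sum_i\|\widehat T_i-T_i\|_{L^2(\rho)}^2\le C\bar e^2\le C\Delta_0^2. \qquad\square
$$

### A.2. Fitted fields

For arrays $V=(V_1,\dots,V_n)$ of vector fields, write $\langle V,V'\rangle_\omega=n^{-1}\sum_i\int\langle V_i,V_i'\rangle\,d\omega$, with norm $\|\cdot\|_\omega$. Put $Y=(\nabla\phi_i^0)_i$ and $F_\theta=(\nabla h_{\theta,i})_i$, and define $\widehat Y$ and $\widehat F_\theta$ likewise. All entries are uniformly bounded, and those of $Y$ and $F_\theta$ are uniformly Lipschitz. Any array $V$ with $C$-Lipschitz entries satisfies
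$$
\big|\|V\|_{\bar\nu_n}-\|V\|_{\bar\nu}\big|\le\|V\circ R-V\|_{\bar\nu}\le C\Delta_0. \tag{3}
$$

Consider the Hilbert spaces $\mathcal A=H^1(I)^p$ and $\mathcal U=\mathcal A\times(\mathbb R^d)^q$. Define $\Phi_i(x):\mathcal U\to\mathbb R^d$ by
$$
\Phi_i(x)(a,z)=\sum_{j=1}^p\Big\{a_j(\phi_i^j(x))\nabla\phi_i^j(x)-\mathrm E\big[a_j(\phi_i^j(x))\nabla\phi_i^j(x)\big]\Big\}+\sum_{k=1}^qZ_i^kz_k .
$$
Define $\widehat\Phi_i(x)$ in the same way, using estimated potentials and sample averages. Then $F_{\theta,i}=\Phi_iu_\theta$ and $\widehat F_{\theta,i}=\widehat\Phi_iu_\theta$, where $u_\theta(x)=(\boldsymbol f',\nabla\boldsymbol\psi(x))$. The map $u_\theta:\Omega\to\mathcal U$ and its derivative are bounded uniformly in $\theta$.

These operators have rank at most $d$, and point evaluation is bounded on $H^1(I)$. Their Hilbert–Schmidt norms, which we use throughout, are therefore at most $C$. The $\Phi_i(x)$ are independent and centered. With $\bar\Phi=n^{-1}\sum_i\Phi_i$, it follows that
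$$
\Delta^2:=\Delta_0^2+\int\|\bar\Phi\|^2d\rho\qquad\text{satisfies}\qquad\mathrm E\Delta^2\le C/n .
$$

We claim that
$$
\|\widehat Y-Y\|_\omega+\sup_{\theta\in\Theta}\|\widehat F_\theta-F_\theta\|_\omega\le C\Delta,\qquad\omega\in\{\rho,\bar\nu,\bar\nu_n\}. \tag{4}
$$
The first term is bounded by Lemma A.1(c). Replacing the estimated potentials in $\widehat F_{\theta,i}$ by the true ones gives $F_{\theta,i}-\bar\Phi u_\theta$. By Lemma A.1(c), this changes the array by at most $C\Delta_0$, because each $f_j'$ is bounded and Lipschitz and sample centering is a contraction. Finally, $\|\bar\Phi u_\theta\|_{L^2(\omega)}\le C\Delta$. This is immediate for $\rho$ and $\bar\nu$, and follows from (3) for $\bar\nu_n$.

### A.3. Proof of Theorem 4.1

By (3) and (4), $\widehat L(\theta)$ is within $C\Delta$ of $\|Y-F_\theta\|_{\bar\nu}^2$, uniformly in $\theta$. Define $\Psi_i(x)(t,u)=tY_i(x)-\Phi_i(x)u$ on $\mathbb R\times\mathcal U$. Evaluating at $(1,u_\theta(x))$ gives
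$$
\sup_\theta\big|\|Y-F_\theta\|_{\bar\nu}^2-L(\theta)\big|\le C\int\Big\|\frac1n\sum_i\big(\Psi_i^*\Psi_i-\mathrm E\Psi_i^*\Psi_i\big)\Big\|\,d\bar\nu .
$$
At each $x$, the summands are independent, centered and bounded in Hilbert–Schmidt norm. The right side therefore has expectation at most $Cn^{-1/2}$.

For the last claim, Lemma A.1(b) gives $\widehat L(0)=n^{-1}\sum_iW_2^2(\bar\nu,\nu_i)+O_p(n^{-1})$, and the central limit theorem applies. $\square$

## Appendix B. Proof of Theorem 4.2

Let $\varepsilon_i=\phi_i^0-h_{\check\theta,i}$ and $\mathcal E=(\nabla\varepsilon_i)_i$. Put $V_\theta=F_\theta-F_{\check\theta}$ and $\widehat V_\theta=\widehat F_\theta-\widehat F_{\check\theta}$.

Let $\mathcal X$ be the $\sigma$-field generated by all the predictors. The objects $\Phi_i$, $\widehat\Phi_i$ and $\widehat V_\theta$ are $\mathcal X$-measurable. Given $\mathcal X$, the pairs $(\nabla\varepsilon_i,\nabla^2\varepsilon_i)$ are independent, centered and uniformly bounded. In particular, for a non-random weight $\omega$ and an $\mathcal X$-measurable array $V$,
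$$
\mathrm E[\langle\mathcal E,V\rangle_\omega^2\mid\mathcal X]\le C\|V\|_\omega^2/n. \tag{5}
$$

### B.1. Empirical and population norms

**Lemma B.1.** *There is a random variable $\Gamma\ge0$ with $\mathrm E\Gamma\le C\log(2+pn)/n$ such that, for all $\theta\in\Theta$,*
$$
d_h^2(\theta,\check\theta)\le C\|\widehat V_\theta\|_{\bar\nu}^2+\Gamma,\qquad
\|\widehat V_\theta\|_{\bar\nu}^2\le Cd_h^2(\theta,\check\theta)+\Gamma .
$$

*Proof.* Let $\mathcal U_n\subset\mathcal U$ be the subspace in which each $a_j$ is piecewise linear on $n$ equal subintervals of $I$. Its dimension is $k_n=p(n+1)+dq$. Linear interpolation turns $u_\theta(x)-u_{\check\theta}(x)$ into an element $u\in\mathcal U_n$ with $\|u\|\le C$ and $\|\Phi_i(x)u-V_{\theta,i}(x)\|\le C/n$.

Fix $x$ and restrict $\Phi_i(x)$ to $\mathcal U_n$. Put $\Sigma_n=n^{-1}\sum_i\Phi_i^*\Phi_i$ and $\Sigma=\mathrm E\Sigma_n$. Let $\lambda(x)$ be the infimum of the $\lambda>0$ for which
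$$
\tfrac12(\Sigma+\lambda)\preceq\Sigma_n+\lambda\preceq2(\Sigma+\lambda).
$$
Always $\lambda(x)\le C$. The matrices $n^{-1}(\Sigma+\lambda)^{-1/2}(\Phi_i^*\Phi_i+\lambda)(\Sigma+\lambda)^{-1/2}$ have norm at most $(1+C/\lambda)/n$. So (P3) gives $\Pr\{\lambda(x)>\lambda\}\le2k_ne^{-cn\lambda}$, and hence $\mathrm E\lambda(x)\le C\log(2+pn)/n$.

Evaluate the displayed inequalities at $u$, integrate over $x$, and use (4). This proves the lemma with $\Gamma=C\{\int\lambda(x)\,d\bar\nu+n^{-2}+\Delta^2\}$. $\square$

### B.2. The noise term under a fixed weight

The next lemma is the source of the two exponents.

**Lemma B.2.** *Let $\phi:\Omega\to I$ be $c$-concave. Let $a\in H^1(I)$ have integral zero on each of $m$ equal subintervals of $I$. Then*
$$
\Big|\int a(\phi)\langle\nabla\phi,\nabla\varepsilon_i\rangle\,d\omega\Big|\le Cr_m\|a\|_{H^1},\qquad
r_m=\begin{cases}m^{-3/2},&\omega=\rho,\\ m^{-1},&\omega=\bar\nu.\end{cases}
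$$

*Proof.* Let $g$ be the primitive of $a$ that vanishes at the grid points. Since $a$ has a zero in every subinterval, $\|g\|_\infty\le Cm^{-3/2}\|a'\|_{L^2}$. The function $g\circ\phi$ is Lipschitz, and $\varepsilon_i$ has bounded first and second derivatives. Green's formula, including its boundary term, gives
$$
\Big|\int\langle\nabla(g\circ\phi),\nabla\varepsilon_i\rangle\,d\rho\Big|\le C\|g\|_\infty .
$$
This proves the first case.

For the second case, we have $\bar\nu\le M$ and $\|a\|_{L^2}\le Cm^{-1}\|a'\|_{L^2}$. It therefore suffices to show that, for every continuous $a$,
$$
\int_\Omega|a(\phi)|\,\|\nabla\phi\|\,dx\le C\|a\|_{L^2(I)}. \tag{6}
$$
By Fubini's theorem along coordinate lines, we may assume that $\Omega$ is an interval of length at most $D$. By mollifying on compact subintervals, we may also assume that $\phi$ is smooth, with $|\phi'|\le D$ and $\phi''\le1$.

On each component $J$ of $\{\phi'\ne0\}$, a change of variables gives
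$$
\int_J|a(\phi)||\phi'|\le\|a\|_{L^2}|\phi(J)|^{1/2}.
$$
If $\phi'$ vanishes at both endpoints $x_0<x_1$ of $J$, then $\phi''\le1$ implies $x-x_1\le\phi'(x)\le x-x_0$ on $J$. In that case $|\phi(J)|\le|J|^2$. There are at most two other components, and they satisfy $|\phi(J)|\le D^2$. Hence $\sum_J|\phi(J)|^{1/2}\le3D$, which proves (6). $\square$

We now localize with a regularized norm, as in the effective-dimension analysis of Caponnetto and De Vito (2007). Set $s=1/4$ for $\omega=\rho$ and $s=1/3$ for $\omega=\bar\nu$. If $p=0$, set $s=0$ for both weights.

**Lemma B.3.** *For $\omega\in\{\rho,\bar\nu\}$ and $\lambda\in(0,1]$, there is a random variable $\Lambda\ge0$ with $\mathrm E\Lambda^2\le C\lambda^{-s}/n$ such that*
$$
|\langle\mathcal E,\widehat V_\theta\rangle_\omega|\le\Lambda\big(\|\widehat V_\theta\|_\omega+\sqrt\lambda\big)\qquad\text{for all }\theta\in\Theta .
$$

*Proof.* Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto the span of the constant vector and the vectors $(X_i^k)_i$. It acts on arrays through the index $i$. Conditional independence and $\operatorname{tr}Q\le q+1$ give $\mathrm E\|Q\mathcal E\|_\omega^2\le C/n$.

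For $a\in\mathcal A$, define
$$
Ba=(\mathrm{Id}-Q)\Big(\sum_ja_j(\widehat\phi_i^j)\nabla\widehat\phi_i^j\Big)_i,\qquad \ell(a)=\langle\mathcal E,Ba\rangle_\omega .
$$
The operator $\mathrm{Id}-Q$ removes the intercept and the Euclidean terms. Thus $(\mathrm{Id}-Q)\widehat V_\theta=Ba_\theta$ with $a_\theta=\boldsymbol f'-\check{\boldsymbol f}'$, and
$$
|\langle\mathcal E,\widehat V_\theta\rangle_\omega|\le\|Q\mathcal E\|_\omega\|\widehat V_\theta\|_\omega+|\ell(a_\theta)|.
$$
This settles the case $p=0$. For $p\ge1$, we argue conditionally on $\mathcal X$.

Let $\mathcal A_m\subset\mathcal A$ consist of the $a$ whose components satisfy the condition of Lemma B.2. It is closed and has codimension $pm$. Write $\ell=n^{-1}\sum_i\ell_i$ with $\ell_i(a)=\int\langle\nabla\varepsilon_i,(Ba)_i\rangle\,d\omega$. Lemma B.2, applied to each pair $(\widehat\phi_{i'}^j,\varepsilon_i)$, shows that
$$
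\|\ell_i|_{\mathcal A_m}\|\le Cr_m\Big(1+\sum_{i'}|Q_{ii'}|\Big)\le Cr_m\big(1+\sqrt{nQ_{ii}}\big).
$$
The $\ell_i$ are independent centered elements of a Hilbert space. Hence $\mathrm E[\|\ell|_{\mathcal A_m}\|^2\mid\mathcal X]\le Cr_m^2/n$.

Equip $\mathcal A$ with the equivalent Hilbert norm $\|a\|_\lambda^2=\|Ba\|_\omega^2+\lambda\|a\|^2$, and let $\|\ell\|_*$ be the dual norm. In this norm, choose an orthonormal basis $a^{(1)},\dots,a^{(pm)}$ of the orthogonal complement of $\mathcal A_m$. Then
$$
\|\ell\|_*^2\le\lambda^{-1}\|\ell|_{\mathcal A_m}\|^2+\sum_{k=1}^{pm}\ell(a^{(k)})^2 .
$$
Since $\|Ba^{(k)}\|_\omega\le1$, inequality (5) gives $\mathrm E\|\ell\|_*^2\le C(r_m^2/\lambda+m)/n$. For $m=\lceil\lambda^{-s}\rceil$, this is at most $C\lambda^{-s}/n$.

Finally, $\|a_\theta\|_\lambda\le\|\widehat V_\theta\|_\omega+C\sqrt\lambda$. We may therefore take $\Lambda=\|Q\mathcal E\|_\omega+C\|\ell\|_*$. $\square$

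### B.3. The random weight

The weight $\bar\nu_n$ depends on the regression errors, so Lemma B.3 does not apply to it. Define
$$
\mathcal R=\sup_{\theta\in\Theta}\big|\langle\mathcal E,\widehat V_\theta\rangle_{\bar\nu_n}-\langle\mathcal E,\widehat V_\theta\rangle_{\bar\nu}\big| .
$$

**Lemma B.4.** *We have $\mathrm E\mathcal R\le Cn^{-3/4}$, and $\mathrm E\mathcal R\le C/n$ if $p=0$. In addition,*
$$
\mathrm E\mathcal R\le Cn^{-1/2}\big(\mathrm E\|\bar\nu_n-\bar\nu\|_{L^2(\rho)}^2\big)^{1/2}. \tag{7}
$$

*Proof.* Define the $\mathcal U$-valued functions $\widehat U=n^{-1}\sum_i\widehat\Phi_i^*\nabla\varepsilon_i$ and $U=n^{-1}\sum_i\Phi_i^*\nabla\varepsilon_i$. Then $\langle\mathcal E,\widehat V_\theta\rangle_\omega=\int\Xi_\theta\,d\omega$, where $\Xi_\theta=\langle\widehat U,u_\theta-u_{\check\theta}\rangle$. Since $\mathrm E\|\widehat U(x)\|^2\le C/n$, the Cauchy–Schwarz inequality gives (7).

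The bound $|a(t)-a(t')|\le\|a\|_{H^1}|t-t'|^{1/2}$ implies, almost everywhere,
$$
\frac1n\sum_i\|\widehat\Phi_i-\Phi_i\|^2\le C\|\bar\Phi\|^2+\frac Cn\sum_i\sum_{j=1}^p\big(|\widehat\phi_i^j-\phi_i^j|+\|\nabla\widehat\phi_i^j-\nabla\phi_i^j\|^2\big).
$$
By Lemma A.1, the $\rho$-integral of the right side has expectation at most $Cn^{-1/2}$. Conditioning on $\mathcal X$ then gives $\mathrm E\|\widehat U-U\|_{L^2(\rho)}^2\le Cn^{-3/2}$.

Next we smooth $U$. The cosine basis of $I$ is an orthogonal basis of $H^1(I)$. After normalization in $H^1(I)$, its $k$th element is bounded by $C/(1+k)$ and has derivative bounded by $C$. Let $\Pi$ be the orthogonal projection on $\mathcal U$ that keeps $z$ and the first $m=\lceil\sqrt n\rceil$ cosine coefficients of each $a_j$. Then
$$
\|\Phi_i(\mathrm{Id}-\Pi)\|^2\le C/m,\qquad\|\nabla_x(\Phi_i\Pi)\|^2\le Cm .
$$
Conditioning on $\mathcal X$ again, we obtain
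$$
\mathrm E\|\widehat U-\Pi U\|_{L^2(\rho)}^2\le Cn^{-3/2},\qquad\mathrm E\|\Pi U\|_{H^1(\Omega)}^2\le Cn^{-1/2}. \tag{8}
$$

Put $\Xi_\theta^\circ=\langle\Pi U,u_\theta-u_{\check\theta}\rangle$, which is continuously differentiable. We split $\int(\Xi_\theta\circ R-\Xi_\theta)\,d\bar\nu$ according to the set $G$ of Lemma A.1(d). Outside $G$ we use $|\Xi_\theta|\le C$. On $G$, replacing $\Xi_\theta$ by $\Xi_\theta^\circ$ costs at most $C\|\widehat U-\Pi U\|_{L^2(\rho)}$. Integrating along $R_t$, as in Loeper (2006), gives
$$
\int_G|\Xi_\theta^\circ\circ R-\Xi_\theta^\circ|\,d\bar\nu\le\int_0^1\!\!\int_G\|\nabla\Xi_\theta^\circ\circ R_t\|\,\|R-\mathrm{id}\|\,d\bar\nu\,dt\le C\Delta\|\Pi U\|_{H^1(\Omega)} .
$$
Hence
$$
\mathcal R\le C\big\{\bar\nu(\Omega\setminus G)+\|\widehat U-\Pi U\|_{L^2(\rho)}+\Delta\|\Pi U\|_{H^1(\Omega)}\big\},
$$
and (8) gives $\mathrm E\mathcal R\le Cn^{-3/4}$.

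If $p=0$, then $\Pi=\mathrm{Id}$ and $\widehat\Phi_i-\Phi_i=-\bar\Phi$. The bounds in (8) become $Cn^{-2}$ and $Cn^{-1}$, so $\mathrm E\mathcal R\le C/n$. $\square$

### B.4. Completion of the proof

Take $(\omega',\omega)=(\bar\nu_n,\bar\nu)$ for $\widehat\theta_n$. For $\widetilde\theta_n$, take $(\omega',\omega)=(\rho,\rho)$ and replace $\mathcal R$ by $0$. Expanding the square,
$$
\widehat L_{\omega'}(\theta)-\widehat L_{\omega'}(\check\theta)=\|\widehat V_\theta\|_{\omega'}^2-2\langle\widehat Y-\widehat F_{\check\theta},\widehat V_\theta\rangle_{\omega'} .
$$
By (3) and (4), both $\|\widehat Y-\widehat F_{\check\theta}-\mathcal E\|_{\omega'}$ and $|\|\widehat V_\theta\|_{\omega'}-\|\widehat V_\theta\|_\omega|$ are at most $C\Delta$. Young's inequality gives, for all $\theta\in\Theta$,
$$
\Big|\widehat L_{\omega'}(\theta)-\widehat L_{\omega'}(\check\theta)-\|\widehat V_\theta\|_\omega^2+2\langle\mathcal E,\widehat V_\theta\rangle_\omega\Big|\le\tfrac12\|\widehat V_\theta\|_\omega^2+C\Delta^2+2\mathcal R. \tag{9}
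$$

Let $\delta$ be the value of $\|\widehat V_\theta\|_\omega$ at the estimator. By (9) and Lemma B.3,
$$
\tfrac12\delta^2\le2\Lambda(\delta+\sqrt\lambda)+C\Delta^2+2\mathcal R+n^{-1}.
$$
Therefore $\mathrm E\delta^2\le C(\lambda^{-s}/n+\lambda+\mathrm E\mathcal R)$. Taking $\lambda=n^{-1/(1+s)}$ and using Lemma B.4 gives $\mathrm E\delta^2\le Cn^{-1/(1+s)}$. The exponent is $3/4$ for $\widehat\theta_n$, $4/5$ for $\widetilde\theta_n$, and $1$ when $p=0$. Since $\bar\nu\le C\omega$, Lemma B.1 completes the proof. $\square$

## Appendix C. Proof of Theorem 4.3

### C.1. A family of models

All potentials and densities in this appendix depend only on the first coordinate, which we denote by $x$. Fix the following functions.

- A function $\chi\in\mathcal C_c^\infty(0,1)$ with $\int\chi=0$ and $\chi=1$ on $[1/4,3/4]$.
- An odd function $g_*\in\mathcal C_c^\infty(-1/4,1/4)$ with $|g_*|\le1$ and $g_*(t)=t$ for $|t|\le1/6$. Put $\zeta(x)=g_*(x-1/2)$.
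- A link $f_0$ with $f_0'(t)=\kappa_0(2b-t)$, where $\kappa_0=\min\{\kappa_1/(4b),\kappa_2/2\}$.

Let $\epsilon\in(0,1)$ be a small constant and $m$ a positive integer. Put $\eta=\epsilon/m$ and $t_k=\{k-(m+1)/2\}\eta$ for $1\le k\le m$. In each part of the proof we choose $w\in\mathcal C_c^\infty(1/4,3/4)$ with
$$
\int w=0,\qquad|w|\le\eta/6,\qquad|w'|+|w''|\le C\epsilon .
$$

*Predictors.* Let $K$ be uniform on $\{1,\dots,m\}$, and let $\sigma$ be an independent uniform sign. Set
$$
\phi^1=t_K\chi+\sigma w,\qquad\phi^2=t_K\chi,\qquad\mu^j=(T_{\phi^j})_\#\rho\quad(j=1,2).
$$
Take $\mu^j=\rho$ for $j>2$, and $\boldsymbol X=0$.

*Parameters.* For $v\in\mathbb R^m$, set
$$
g_v(t)=\eta^2\sum_kv_k\,g_*\{(t-t_k)/\eta\},\qquad\theta_v=(f_0+g_v,\ f_0-g_v,\ 0,\dots,0).
$$
The summands have disjoint supports, so $|g_v'|+|g_v''|\le C\|v\|_\infty$. Hence there is $r_0\in(0,1]$, independent of $m$, such that $\theta_v\in\Theta$ whenever $\|v\|_\infty\le r_0$.

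Off the support of $w$ we have $\phi^1=\phi^2$. On that support, $\phi^2=t_K$ and $|\phi^1-t_K|\le\eta/6$. So $g_v\circ\phi^1-g_v\circ\phi^2=\eta v_K\sigma w$. This has mean zero, and therefore
$$
h_{\theta_v}-h_{\theta_0}=\eta\,v_K\,\sigma w. \tag{10}
$$

*Response.* Choose a density $\bar\nu$ with $|\bar\nu-1|\le\epsilon$, and a random sign $\xi$ with $\mathrm E\xi=0$. Set
$$
\phi^0=h_{\theta_0}+\epsilon\xi\zeta,\qquad\nu=(T_{\phi^0})_\#\bar\nu .
$$

The functions $\phi^0,\phi^1,\phi^2$ have expectation zero and vanish near $x=0$ and $x=1$. Their first two derivatives are bounded by $C\epsilon$. For small $\epsilon$, they are $c$-concave and their transport maps are diffeomorphisms of $\Omega$. All the resulting densities are within $C\epsilon$ of $1$.

By (P1), the predictors have barycenter $\rho$ and the response has barycenter $\bar\nu$. The potentials $\phi^1,\phi^2$ are correctly normalized, and the additive constant in $\phi^0$ is irrelevant. Thus (A1)–(A3) hold once $\epsilon$ is small enough. We fix such an $\epsilon$, independently of $m$.

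### C.2. Proof of part (i)

Take $m=\lceil n^{1/5}\rceil$, $\bar\nu=\rho$ and $w=\eta\zeta/6$. For $v\in\{\pm r_0\}^m$, let $P_v$ be the law under which
$$
\mathrm E[\xi\mid K,\sigma]=\frac{\epsilon\,v_K\,\sigma}{6m^2}.
$$
Then $\mathrm E\xi=0$, and (10) shows that (1) holds with $\check\theta=\theta_v$. So $P_v\in\mathcal P$. The pseudometric $d_h$ is the same under every $P_v$, and
$$
d_h^2(\theta_v,\theta_{v'})=\frac{\eta^2\|w'\|_{L^2}^2}{m}\|v-v'\|^2\ge cm^{-5}\,\#\{k:v_k\ne v_k'\}.
$$

An observation is a function of $(K,\sigma,\xi)$, and this function does not depend on $v$. Two signs with means $\pm t$, where $|t|\le1/6$, have Kullback–Leibler divergence at most $3t^2$. If $v$ and $v'$ differ in one coordinate, it follows that
$$
\mathrm{KL}(P_v^{\otimes n},P_{v'}^{\otimes n})\le\frac n{12m^5}\le\frac1{12}.
$$
By Pinsker's inequality and Assouad's lemma [Tsybakov, 2009, Theorem 2.12], every estimator of $v$ has expected Hamming error at least $m/4$ under some $P_v$.

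Given an estimator $\theta_n$, let $\widehat v$ minimize $d_h(\theta_n,\theta_{\widehat v})$. Then $d_h(\theta_{\widehat v},\theta_v)\le2d_h(\theta_n,\theta_v)$. The maximal risk of $\theta_n$ is therefore at least $cm^{-4}\ge cn^{-4/5}$. $\square$

### C.3. Proof of part (ii)

Take $N=\lceil n^{1/8}\rceil$ and $m=N^2$. Fix a non-zero $\beta\in\mathcal C_c^\infty(1/3,2/3)$ that is symmetric about $1/2$ and satisfies $0\le\beta\le1$. Set
$$
w(x)=\frac\eta6\beta(x)\sin(2\pi Nx),\qquad\bar\nu(x)=1+\epsilon\cos(2\pi Nx).
$$
The conditions on $w$ hold by symmetry and because $\eta N^2=\epsilon$. Let $\xi$ be a uniform sign independent of $(K,\sigma)$. This defines $P_n\in\mathcal P$, with $\check\theta=\theta_0$ and $\nabla\varepsilon_i=\epsilon\xi_i\nabla\zeta$.

Following the idea of Chatterjee (2014), we compare the decrease in loss available near $\theta_0$ with that available farther away. All probabilities are under $P_n$.

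*Step 1: the random weight is negligible.* Each $\nu_i$ is the product of its first marginal with a uniform distribution. Projection onto the first coordinate does not increase $W_2$, and it preserves $W_2$ between such products. So $\bar\nu_n$ is also such a product, and its first marginal is the one-dimensional barycenter.

With $\bar T=\mathrm{id}-n^{-1}\sum_i(\phi_i^0)'$, this gives $\bar\nu_n(\bar T(x))=\bar\nu(x)/\bar T'(x)$, where $c\le\bar T'\le C$. Hence
$$
|\bar\nu_n-\bar\nu|(\bar T(x))\le C|\bar T'(x)-1|+CN|\bar T(x)-x|.
$$
Thus $\mathrm E\|\bar\nu_n-\bar\nu\|_{L^2(\rho)}^2\le CN^2/n$, and (7) gives $\mathrm E\mathcal R\le Cn^{-7/8}$. Consequently $\mathcal R$, $\Delta^2$ and $\Gamma$ are all $o_p(n^{-3/4})$.

*Step 2: some parameter lowers the loss by $cn^{-3/4}$.* Since $\zeta'=1$ on the support of $w$, integration by parts gives, for large $N$,
$$
\int\zeta'w'\,d\bar\nu=-\int w\,\bar\nu'\,dx=\frac{\pi N\epsilon\eta}3\int\beta(x)\sin^2(2\pi Nx)\,dx\ge\frac cN .
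$$

Put $S=n^{-1}\sum_k|\sum_{i:K_i=k}\sigma_i\xi_i|$. For $m\le n$, each inner sum has second moment $n/m$ and fourth moment at most $4(n/m)^2$. Hölder's inequality gives $\mathrm ES\ge\frac12\sqrt{m/n}$. Changing one observation changes $S$ by at most $2/n$, so $\operatorname{Var}S\le C/n$ by the Efron–Stein inequality. Hence $S\ge N/(4\sqrt n)$ with probability tending to one.

Fix $r\in(0,r_0]$ and let $v$ range over $\{\pm r\}^m$. On the preceding event, (10) gives
$$
\max_v\langle\mathcal E,V_{\theta_v}\rangle_{\bar\nu}=r\epsilon\eta S\int\zeta'w'\,d\bar\nu\ge crn^{-3/4},\qquad
\max_v\|V_{\theta_v}\|_{\bar\nu}^2\le Cr^2N^{-6}\le Cr^2n^{-3/4},
$$
with $c$ and $C$ independent of $r$.

We transfer these bounds to $\widehat V_{\theta_v}$. By linearity, $\widehat V_{\theta_v}-V_{\theta_v}=\sum_kv_kJ_k$ for some $\mathcal X$-measurable arrays $J_k$. By (4), this array has squared norm at most $C\Delta^2$. Averaging over $v\in\{\pm r_0\}^m$ gives $\sum_k\|J_k\|_{\bar\nu}^2\le C\Delta^2$. By (5) and the Cauchy–Schwarz inequality,
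$$
\mathrm E\max_v|\langle\mathcal E,\widehat V_{\theta_v}-V_{\theta_v}\rangle_{\bar\nu}|\le Cn^{-1/2}\,\mathrm E\sum_k\|J_k\|_{\bar\nu}\le\frac{C\sqrt m}n\le Cn^{-7/8}.
$$
Now (4), (9) and Step 1 give
$$
\min_v\widehat L(\theta_v)-\widehat L(\theta_0)\le(Cr^2-cr)n^{-3/4}+o_p(n^{-3/4}).
$$
Choosing $r$ small, we find a constant $c_2>0$ such that, with probability tending to one,
$$
\inf_\Theta\widehat L\le\widehat L(\theta_0)-c_2n^{-3/4}. \tag{11}
$$

*Step 3: no parameter near $\theta_0$ does as well.* Let $\lambda=\tau n^{-3/4}$ for a constant $\tau\in(0,1)$. By Lemma B.1, with probability tending to one, every $\theta$ with $d_h^2(\theta,\theta_0)\le\lambda$ satisfies $\|\widehat V_\theta\|_{\bar\nu}^2\le C\lambda$. By (9) and Lemma B.3,
$$
\inf_{\theta\in\Theta:\ d_h^2(\theta,\theta_0)\le\lambda}\widehat L(\theta)\ge\widehat L(\theta_0)-C\Lambda\sqrt\lambda-o_p(n^{-3/4}),
$$
where
$$
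\sqrt\lambda\,\mathrm E\Lambda\le C\lambda^{1/3}n^{-1/2}=C\tau^{1/3}n^{-3/4}.
$$
The constants do not depend on $\tau$. For small $\tau$ and large $n$, Markov's inequality shows that this infimum is at least $\widehat L(\theta_0)-\frac12c_2n^{-3/4}$ with probability at least $3/4$.

Combine this with (11) and $n^{-1}=o(n^{-3/4})$. For large $n$, with probability at least $1/2$, every parameter whose loss is within $1/n$ of $\inf_\Theta\widehat L$ satisfies $d_h^2(\theta,\theta_0)>\tau n^{-3/4}$. $\square$
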